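# A congestion-free distance-based pricing scheme for high-occupancy-toll lanes with unknown trip distances in the generalized bathtub model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a high-occupancy-toll (HOT) lane wants it full but never congested, without knowing what drivers will pay or how far they will travel. Martínez and Jin proposed a linear combination of I-controllers for this task, analyzed it near equilibrium for exponential trip distances, and expected it to transfer to other traffic models. We show that its stability does not transfer to the generalized bathtub model: for every choice of positive gains, some demand with a single trip distance makes the optimal equilibrium unstable.

We then propose a scheme that weights each vehicle by the speed at which it entered and feeds the total weight to a one-sided barrier law. It requires the capacity, exact continuous measurements and a start below capacity. It requires no demand parameter and no other information on the fundamental diagram, and all positive gains are admissible. Under constant excess demand and deterministic lane choice with continuously distributed values of time, the density stays below the critical density and converges to it. This holds for every trip distance distribution with finite mean, even if distance and value of time are correlated.

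For bounded trip distances, we also treat time-dependent demand whose growth up to time $T$ can be offset by a price increase $\Gamma(T)$, which excludes growth of the toll-exempt demand. The lane is again never congested. If the price sensitivity is bounded and the demand always suffices to fill the lane, the vehicle-miles lost relative to capacity are $O(1+\Gamma(T))$, with explicit constants that do not depend on the trip distance distribution.

## 1 Introduction

A HOT lane is free for high-occupancy vehicles (HOVs) and sells its remaining capacity to single-occupancy vehicles (SOVs), which would otherwise use the general-purpose (GP) lanes. On a corridor with many ramps, it is natural to charge per mile and to adjust the charge in real time. We adopt the usual premises on the demand and on the operator.

- **A1.** The HOVs alone leave the HOT lanes underused, but the demand at zero toll would fill them.
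- **A2.** The operator wants the density in the HOT lanes never to exceed the critical density, and wants their flow to be as close to capacity as possible.

For a single bottleneck, feedback tolls have been studied extensively (Yin and Lou, 2009; Gardner et al., 2013). Jin et al. (2020) showed with a point queue that the operator need not know the lane choice model. Corridors with several entrances have mostly been treated numerically (Pandey and Boyles, 2018).

Martínez and Jin (2023) made the corridor problem tractable with Vickrey's bathtub model (Vickrey, 2020). They proposed a linear combination of I-controllers and studied its linearization under constant demand. Vickrey's model requires a negative exponential trip distance distribution (TDD). On a corridor, however, the ramps permit only finitely many distances. Martínez and Jin therefore asked whether the properties of their controller survive in the generalized bathtub model (GBM) of Jin (2020), which allows any TDD, and they expected a positive answer. This is the setting of the present paper.

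- **A3.** The HOT lanes follow the GBM. The operator knows their capacity, measures their speed and matches the entry and exit of each vehicle. Measurements are exact and continuous.
- **A4.** Drivers choose a lane type on entering the corridor and keep it.

With an exponential TDD, the outflow is a function of the current density. With other TDDs it depends on past inflows. A period of high tolls returns later as a period with few exits, and if the lanes are full at that moment, the toll has to rise again. A pricing scheme must damp these echoes without knowing their delays. It must also do so at the critical density, where any overshoot violates A2.

We prove three results.

1. **The I-controllers can be unstable** (Theorem 4.1). Take a triangular network fundamental diagram (NFD) whose wave speed is at most the free-flow speed, a single trip distance and heavily congested GP lanes. For every choice of positive gains, some uniform distribution of the value of time (VOT) makes the optimal equilibrium of the nonlinear system unstable.
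2. **A new scheme prevents congestion and loses little capacity** (Theorem 5.4). From a start below capacity, it keeps the density below critical whenever trip distances are bounded and demand growth can be offset by a price increase. Under A1 and bounded price sensitivity, the total loss of vehicle-miles is at most an affine function of that increase. The bound depends on neither the TDD nor the horizon.
3. **Under constant demand the scheme converges** (Theorems 5.5 and 5.6). If the response to the price is continuous and time-independent and A1 holds, the density tends to the critical density from every such start. This is true for all positive gains and every TDD with finite mean.

The last two results need only that the speed is continuous and nonincreasing up to the critical density.

To our knowledge, no earlier toll has been shown to have these properties for an unknown TDD. Karafyllis and Papageorgiou (2013) analyze PI regulators for a model whose outflow depends only on the accumulation. Gu et al. (2018) tune NFD-based tolls over repeated simulations. Ochoa and Poveda (2022) design model-free controllers that seek the toll minimizing a performance index. Balseiro et al. (2023) price reusable resources with general usage durations, but with a known demand curve. Chen et al. (2026) enforce a capacity constraint by pricing together with direct admission control, in a queueing model where the response of each user class is known.

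Several of our tools are borrowed. The use of cumulative travel distance in place of time is taken from Jin (2020), and the toll proportional to the time saved from Jin et al. (2020). Limiting the relative rate at which a constraint is approached is the idea of control barrier functions (Ames et al., 2017). A gain that diverges at the constraint is the idea of funnel control (Ilchmann et al., 2002). Running maxima are a classical tool for delay equations (Hale and Verduyn Lunel, 1993). What we add is a measurable state variable that removes the NFD from the dynamics, and a proof that a one-sided barrier forces the running maximum of the price to fall in proportion to the unused capacity.

Table 1 lists the main variables. Section 2 presents the traffic model and Section 3 the lane choice models. Section 4 discusses the two pricing schemes. Section 5 analyzes the new closed-loop system, and Section 6 concludes.

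*Table 1: List of variables.*

| Variable | Definition |
|---|---|
| $\delta$, $\delta_c$ | Number of active trips in the HOT lanes, and its critical value |
| $v$, $z$ | Speed and cumulative travel distance in the HOT lanes |
| $C$, $L$ | Capacity in vehicle-miles per hour, and corridor length |
| $u$, $a$ | Toll per mile, and the price variable that determines it |
| $\omega$ | Travel time per mile in the GP lanes minus that in the HOT lanes |
| $E_t(a)$, $N_t(a)$ | Trips and trip-miles entering per hour at price $a$ |
| $S$, $\sigma$ | Committed flow, and slack $C-S$ |
| $\Gamma$, $\kappa$ | Demand growth in price units, and price sensitivity |
| $K$, $R$, $\mu$ | Gains of the proposed scheme |

## 2 The generalized bathtub model and the committed flow

### 2.1 The bathtub model

All $\delta(t)$ vehicles in the HOT lanes move at speed $v=V(\delta)$, so the lanes serve $Q(\delta)=\delta V(\delta)$ vehicle-miles per hour. Let $C=\max Q$, let $\delta_c$ be the smallest maximizer, and put $v_c=V(\delta_c)$. The lanes are *congested* when $\delta>\delta_c$.

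We assume that $V$ is continuous, positive and nonincreasing on $[0,\delta_c]$. This includes the Greenshields, triangular and trapezoidal NFDs, with or without a capacity drop or gridlock beyond $\delta_c$. The GP lanes enter only through $\omega(t)$.

The operator sets a price $a(t)\ge0$. The demand consists of a finite measure $\nu$ on the trip distances $(0,L]$ and a function $r(t,x,a)\in[0,1]$. Trips with distance in $dx$, including HOVs, enter the HOT lanes at the rate $r(t,x,a(t))\,\nu(dx)$. The function $r$ is measurable in $x$, continuous in $(t,a)$ and nonincreasing in $a$. Define

$$E_t(a)=\int r(t,x,a)\,\nu(dx),\qquad N_t(a)=\int x\,r(t,x,a)\,\nu(dx).$$

The TDD of the entering trips may thus depend on both time and price. We take $L<\infty$ except in Theorem 5.6, where $L=\infty$ and $\int x\,\nu(dx)<\infty$.

Let $z(t)=\int_0^t v\,dt$. We use $z$ as the independent variable, keep the same letters for functions of $t$ and of $z$, and write a prime for $d/dz$. A trip of distance $x$ that enters at $z=s$ leaves at $z=s+x$. Hence the GBM is

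$$\delta(z)=\int\nu(dx)\int_{z-x}^{z}\frac{r(s,x,a(s))}{V(\delta(s))}\,ds. \tag{1}$$

If $W\in[0,L\delta]$ is the total remaining distance of the active trips, conservation of trip-miles gives

$$\int_0^T Q(\delta)\,dt=\int_0^T N_t(a(t))\,dt+W(0)-W(T). \tag{2}$$

### 2.2 Definition of state variables

**Definition 2.1.** The *weight* of a vehicle is the speed of the HOT lanes at the moment it entered. The *committed flow* $S$ is the total weight of the vehicles now in the lanes. The *slack* is $\sigma=C-S$.

By A3, the operator can measure $S$. In a stationary state it equals $Q(\delta)$. The weight cancels the denominator in (1), so

$$S(z)=\int\nu(dx)\int_{z-x}^{z}r(s,x,a(s))\,ds, \tag{3}$$

$$S'(z)=E_z(a(z))-\int r(z-x,x,a(z-x))\,\nu(dx). \tag{4}$$

The NFD does not appear in these equations, except through the change of clock.

**Definition 2.2.** A start is *admissible* if $S(0)<C$ and, during the initial window $-L\le z\le0$, the lanes were uncongested and the price was continuous with values in $[0,a_0]$.

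An example is an uncongested stationary state under any constant price that leaves the lanes underused. When VOTs are bounded and lane choice is deterministic, this includes operation as HOV lanes.

**Lemma 2.3.** *After an admissible start, $\delta\le\delta_cS/C<\delta_c$ for as long as $S<C$. If $S<C$ at all times and $S\to C$, then $\delta\to\delta_c$.*

*Proof.* If $\delta\le\delta_c$ up to $z$, every weight is at least $v_c$, so $\delta(z)\le S(z)/v_c=\delta_cS(z)/C$. Thus $\delta(0)<\delta_c$, and $\delta$ cannot reach $\delta_c$ for a first time while $S<C$.

For the second claim, let $\delta_-=\liminf\delta$ and $\eta>0$. All weights assigned after some time are at most $V((\delta_--\eta)_+)$. The contribution of earlier vehicles to (3) tends to zero because $\int x\,\nu(dx)<\infty$. Hence $C\le\delta_-V((\delta_--\eta)_+)$. Letting $\eta\to0$ gives $Q(\delta_-)\ge C$, so $\delta_-=\delta_c$. ∎

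It therefore suffices to bring $S$ up to $C$ from below.

## 3 Lane choice models

### 3.1 Properties of the demand

The controller will not use any of the quantities in this section. They appear only in the analysis.

**Definition 3.1.** A *growth function* is a nondecreasing, locally Lipschitz function $\Gamma$, equal to zero at the beginning of the initial window, such that

$$r\big(t,x,a+\Gamma(t)-\Gamma(s)\big)\le r(s,x,a)\quad\text{for all } s\le t,\ x,\ a\ge0. \tag{5}$$

Thus a price increase of $\Gamma(t)-\Gamma(s)$ offsets any growth of demand between $s$ and $t$. Declines in demand are unrestricted. Since HOVs ignore the price, (5) in effect requires that their demand does not grow; see Section 5.2 for a way to handle such growth. We call the demand *constant* if $r$ does not depend on $t$, and then take $\Gamma=0$.

The bound on the capacity loss uses two more conditions. The first is our form of A1: there is a baseline demand $r_0$ with

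$$r(t,x,0)\ge r_0(x)\ \text{ for all } t,x,\qquad\int x\,r_0(x)\,\nu(dx)\ge C. \tag{6}$$

The second bounds the price sensitivity by some $\kappa>0$:

$$|E_t(a)-E_t(\tilde a)|\le\kappa|a-\tilde a|. \tag{7}$$

Since $r$ is monotone in $a$, (7) implies that $N_t$ is $\kappa L$-Lipschitz.

### 3.2 Deterministic lane choice

Suppose that $\omega>0$ and that an SOV with VOT $\pi$ pays when $u\le\pi\omega$. With the toll $u=a\omega$, it pays exactly when $\pi\ge a$, whatever happens in the GP lanes. Constant trip initiation rates then give a constant demand. The joint distribution of distance and VOT is arbitrary, provided that the VOT has no atoms given the distance.

For a time-dependent example, let the HOV demand be constant and the VOT exponential with mean $\bar\pi$. Let the SOVs have a fixed TDD and initiation rate $\tilde e_2(t)$. Then $\Gamma$ can be taken as $\bar\pi$ times the total increase of $\ln\tilde e_2$. Over a single peak, $\Gamma\le\bar\pi\ln(\max\tilde e_2/\min\tilde e_2)$, however long the peak lasts.

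### 3.3 Probabilistic lane choice

Suppose that trip initiation rates are constant and that an SOV pays when $u\le\pi\omega+\epsilon$, where $\epsilon$ is a random taste term. Comparing the sets of paying drivers at two times gives (5) in two cases.

- If $u=a\omega$ and $|\epsilon|\le\bar\epsilon$, take $\Gamma$ to be $\bar\epsilon$ times the total variation of $1/\omega$. This is bounded when $\omega$ increases monotonically.
- If $u=a$ and $0\le\pi\le\pi_{\max}$, take $\Gamma$ to be $\pi_{\max}$ times the total increase of $\omega$. This includes the logit model and the mixed logit model with bounded VOT.

Our estimates are made along a given solution, so $r$ may be evaluated along the realized $\omega(t)$, assumed positive and locally Lipschitz. Only the existence of solutions treats $r$ as given in advance.

## 4 Operation of HOT lanes

The first objective in A2 is $\delta\le\delta_c$. We measure the second by the *capacity loss*

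$$\Lambda(T)=\int_0^T\big(C-Q(\delta(t))\big)\,dt.$$

No toll serves more than $CT$ vehicle-miles by time $T$. Hence $\Lambda(T)$ also bounds the shortfall against an operator who knows all present and future demand.

### 4.1 The linear combination of I-controllers

Let $L_1$ be the lane-miles of the HOT lanes, $\lambda=(\delta-\delta_c)/L_1$ the excess density, and $\xi=-\dot\delta$ the residual service rate. The scheme of Martínez and Jin (2023) is

$$u=a\omega+b,\qquad\dot a=K_1\lambda-K_2\xi,\qquad\dot b=K_3\lambda-K_4\xi. \tag{8}$$

Starting from $\lambda=0$, we have $a(t)-a(0)=K_2L_1\lambda(t)+K_1\int_0^t\lambda$, and similarly for $b$. Neither coefficient can rise above its initial value unless the lanes first become congested. The next result shows that stability can fail as well.

**Theorem 4.1.** *Consider the triangular NFD with free-flow speed $u_f$ and wave speed $w\le u_f$. Let all trips have distance $D$, and let the HOV and SOV initiation rates be constants with $\tilde e_1D<C<(\tilde e_1+\tilde e_2)D$. Lane choice is deterministic.*

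*For all $K_1,K_2>0$ and $K_3,K_4\ge0$, there are a uniform VOT distribution and numbers $\Omega,\varrho>0$ with the following property. If $\omega(t)\ge\Omega$ for $t\ge0$, there are initial states arbitrarily close to the optimal equilibrium $(\delta,a,b)=(\delta_c,a^*,0)$ from which $|\delta-\delta_c|+|a-a^*|$ exceeds $\varrho$ at some time. If $K_3=K_4=0$, it suffices that $\omega>0$.*

The proof is in the Appendix. Large $\omega$ is the regime in which Martínez and Jin study stability. Our example has a large price sensitivity $\kappa$, for which their stability condition, here $K_2>w/(\kappa D)$, is satisfied. The instability is therefore caused by the TDD. Gains tuned to a known demand may still work, but no gains work for all demands.

### 4.2 Proposed pricing scheme

Fix any $K,R,\mu>0$. We propose

$$a'=-K\sigma+R\left[\frac{S'}{\sigma}-\mu\right]_+, \tag{9}$$

where the right side is replaced by its positive part when $a=0$. In clock time, $\dot a=va'$. A *solution* consists of a continuous $\delta$ and a locally Lipschitz $a\ge0$ that satisfy (1), have $\sigma>0$, and satisfy (9) almost everywhere.

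The first term lowers the price while capacity is unused. The second raises it when the slack closes at a relative rate above $\mu$. It never lowers the price, so a burst of exits does not trigger a sudden price cut that would reproduce the burst one trip later.

For the triangular NFD, all weights equal $u_f$ and (9) becomes

$$\dot a=Ku_f^2L_1\lambda+R\left[\frac{\xi}{L_1\lambda}-\mu u_f\right]_+.$$

In this case the scheme uses the same measurements as (8).

## 5 Equilibrium state and stability of the closed-loop system

Throughout this section, the start is admissible and the demand has a growth function $\Gamma$. Define

$$\vartheta=a-\Gamma,\qquad M(z)=\max_{[z-L,z]}\vartheta,\qquad\varepsilon(z)=\min_{[z,z+2L]}\sigma,$$

$$\Delta(z)=\Gamma(z+2L)-\Gamma(z-L),\qquad H=\exp\left(2\mu L+\frac{3KCL}{R}\right).$$

We use repeatedly that $\sigma\le C$ and $a'\ge-K\sigma$.

### 5.1 Three estimates

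The first estimate shows that an echo never pushes the price above its recent maximum, after correction for demand growth.

**Lemma 5.1.** *If $z\ge0$ and $\vartheta\le m$ on $[z-L,z]$, then*

$$S'(z)\le E_z(a(z))-E_z(m+\Gamma(z)). \tag{10}$$

*Moreover, $M$ is nonincreasing on $z\ge0$. In particular, $a\le a_0+\Gamma$.*

*Proof.* We have $0\le a(z-x)\le m+\Gamma(z-x)$. Monotonicity and (5) give

$$r(z-x,x,a(z-x))\ge r(z-x,x,m+\Gamma(z-x))\ge r(z,x,m+\Gamma(z)).$$

Substituting in (4) proves (10).

Fix $z_0\ge0$, and let $\bar M(z)=\max_{[z_0-L,z]}\vartheta$ for $z\ge z_0$. This function is locally Lipschitz, and it is locally constant where $\vartheta<\bar M$. Where $\vartheta=\bar M$, (10) with $m=\vartheta(z)$ gives $S'\le0$, so the bracket in (9) vanishes. Almost everywhere on this set, $\bar M'=\vartheta'\le a'\le0$. Hence $\bar M\equiv M(z_0)$, and $M(z)\le M(z_0)$. Finally, $M(0)\le a_0$. ∎

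The second estimate shows that the slack cannot close quickly, because this would require a large rise in price.

**Lemma 5.2.** *For $0\le z\le s$,*

$$R\ln\frac{\sigma(z)}{\sigma(s)}\le a(s)-a(z)+(R\mu+KC)(s-z). \tag{11}$$

*For $z\ge L$,*

$$\sigma(z)\le H\varepsilon(z)+\frac{C}{R}\Delta(z). \tag{12}$$

*Proof.* Since $S'=-\sigma'$, (9) gives $a'\ge-KC+R(-\sigma'/\sigma-\mu)$. Integration yields (11).

Let $z\ge L$ and $s\in[z,z+2L]$. Choose $z_1\in[z-L,z]$ with $\vartheta(z_1)=M(z)$. By Lemma 5.1,

$$a(s)\le a(z_1)+\Gamma(s)-\Gamma(z_1)\le a(z)+KCL+\Delta(z).$$

Then (11) gives $H\sigma(s)\ge\sigma(z)e^{-\Delta(z)/R}\ge\sigma(z)-C\Delta(z)/R$. Minimizing over $s$ proves (12). ∎

The third estimate shows that persistent slack lowers the running maximum.

**Lemma 5.3.** *Let $z\ge0$ and $m\ge\max\{M(z)-KL\varepsilon(z),\,-\Gamma(z)\}$. Suppose that*

$$E_s(m+\Gamma(s))-E_s(M(z)+\Gamma(s))\le\mu\varepsilon(z)\quad\text{for } s\in[z,z+2L].$$

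*Then $M(z+2L)\le m$.*

*Proof.* Let $s\in[z,z+2L]$ satisfy $\vartheta(s)>m$. Then $a(s)>m+\Gamma(s)\ge0$. Since $M(s)\le M(z)$, (10) gives

$$S'(s)\le E_s(m+\Gamma(s))-E_s(M(z)+\Gamma(s))\le\mu\sigma(s).$$

The bracket in (9) vanishes, so $\vartheta'(s)\le-K\varepsilon(z)$ for almost all such $s$.

Thus $(\vartheta-m)_+$ decreases at rate at least $K\varepsilon(z)$ wherever it is positive. Its value at $z$ is at most $KL\varepsilon(z)$, so it vanishes on $[z+L,z+2L]$. ∎

### 5.2 Time-dependent demand

**Theorem 5.4.** *Let $K,R,\mu>0$ and $L<\infty$. Let the start be admissible and the demand have a growth function $\Gamma$.*

*(i) A solution of (1) and (9) exists. Every solution extends to all $t\ge0$ and satisfies $\delta(t)<\delta_c$ and $a(t)\le a_0+\Gamma(t)$.*

*(ii) Suppose also that (6) and (7) hold, and put $c=\min\{KL,\mu/\kappa\}$. For every $T$, the integral $I=\int_0^{z(T)}\sigma\,dz$ and the capacity loss satisfy*

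$$I\le3CL+\frac{2HL}{c}\big(a_0+\Gamma(T)\big)+\frac{3CL}{R}\Gamma(T), \tag{13}$$

$$v_c\,\Lambda(T)\le2CL+(1+\kappa KL^2)\,I+\kappa L^2\,\Gamma(T). \tag{14}$$

*The total variation of $a$ on $[0,T]$ is at most $2KI+a_0+\Gamma(T)$.*

*Proof.* (i) Take continuous functions $a\ge0$ and $\delta\ge0$ on $[0,z_1]$ that start at the given values and stay close to them. Compute $t(z)$, $S$ and $S'$. Obtain a new $\delta$ from (1), and a new $a$ by integrating (9) with reflection at zero.

Since $|S'|$ is at most the total mass of $\nu$, we have $\sigma\ge\sigma(0)/2$ for small $z_1$. The map is then continuous and sends this closed convex set of functions into an equi-Lipschitz subset of itself. Schauder's theorem gives a local solution.

Consider any solution on a bounded interval $[0,Z)$. By Lemma 2.3, $v\ge v_c$, so $t$ and $\Gamma$ are bounded. Lemma 5.1 and (11) give

$$\sigma(z)\ge\sigma(0)\exp\left(-\mu z-\frac{a_0+\Gamma(z)+KCz}{R}\right).$$

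Thus $\sigma$ stays away from zero, $\delta$ stays away from $\delta_c$ by Lemma 2.3, and $a'$ and $\delta'$ are bounded. The solution extends beyond $Z$, and hence to all $z\ge0$. Since $v\le V(0)$, this covers all $t\ge0$.

(ii) Write $Z=z(T)$ and $F(z)=M(z)-M(z+2L)$.

*Step 1: the slack is bounded by the fall of $M$.* By (7), Lemma 5.3 applies with $m=\max\{M(z)-c\varepsilon(z),-\Gamma(z)\}$. Therefore

$$F(z)\ge\min\{c\varepsilon(z),\,M(z)+\Gamma(z)\}.$$

Let $z\ge L$. From (3), (6) and (7),

$$\sigma(z)\le\int_{z-L}^{z}\big[E_s(0)-E_s(a(s))\big]\,ds\le\kappa L\big(M(z)+\Gamma(z)\big). \tag{15}$$

Also $\kappa L\le\mu L/c\le H/c$. We use (12) when the minimum is its first argument and (15) otherwise. In both cases,

$$\sigma(z)\le\frac{H}{c}F(z)+\frac{C}{R}\Delta(z)\qquad(z\ge L). \tag{16}$$

*Step 2: proof of (13).* The claim is trivial if $Z\le3L$. Otherwise both terms of (16) telescope, because $M$ and $\Gamma$ are monotone:

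$$\int_L^{Z-2L}F\,dz\le2L\big(M(0)-M(Z)\big)\le2L\big(a_0+\Gamma(T)\big),\qquad\int_L^{Z-2L}\Delta\,dz\le3L\,\Gamma(T).$$

The rest of $[0,Z]$ contributes at most $3CL$ to $I$. This proves (13).

*Step 3: proof of (14).* For $0\le z\le Z-L$, put

$$h(z)=K\int_z^{z+L}\sigma\,ds+\Gamma(z+L)-\Gamma(z).$$

Suppose first that $a(z)\ge h(z)$. For $s\in[z,z+L]$ we have $a(s)\ge a(z)-h(z)+\Gamma(s)-\Gamma(z)$. By (5), $r(s,x,a(s))\le r(z,x,a(z)-h(z))$, and hence

$$S(z+L)\le N_z(a(z)-h(z))\le N_z(a(z))+\kappa Lh(z).$$

If instead $a(z)<h(z)$, then (6) gives $C\le N_z(0)\le N_z(a(z))+\kappa Lh(z)$. In both cases,

$$\big[C-N_z(a(z))\big]_+\le\sigma(z+L)+\kappa Lh(z).$$

The integral of $h$ over these $z$ is at most $KLI+L\Gamma(T)$. On the rest of $[0,Z]$, which has length at most $L$, we use $[C-N_z]_+\le C$. Finally, (2) together with $W(T)\le L\delta_c$ and $dt\le dz/v_c$ gives

$$v_c\Lambda(T)\le CL+\int_0^Z\big[C-N_z(a(z))\big]_+dz.$$

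This proves (14).

The total decrease of $a$ is at most $KI$, so its total increase is at most $KI+a(T)$. This gives the bound on the total variation. ∎

If the HOV demand may grow, part (i) can be retained by reserving capacity. Suppose that the committed flow of the HOVs never exceeds a known $\bar S<C$. Run (9) on the SOVs alone, with $C-\bar S$ in place of $C$ and from a start below that level. Lemmas 5.1 and 5.2 keep the total committed flow below $C$, so the lanes remain uncongested. The unused part of the reserve is lost.

### 5.3 Constant demand

Under constant demand, convergence needs no bound on the price sensitivity.

**Theorem 5.5.** *Let $K,R,\mu>0$ and $L<\infty$, and let the demand be constant with $N(0)>C$. Every solution with an admissible start has the following properties.*

*(i) The price converges to some $a^*$ with $N(a^*)=C$. Moreover, $\delta\to\delta_c$ from below and $\xi\to0$.*

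*(ii) The total slack satisfies*

$$\int_0^\infty\sigma\,dz\le L\big(C-N(a_0)\big)+2H\left(\frac{a_0-a^*}{K}+\frac{L\,\big(E(a^*)-E(a_0)\big)}{\mu}\right). \tag{17}$$

*If $V\equiv u_f$ on $[0,\delta_c]$, the left side equals $u_f\Lambda(\infty)$.*

*(iii) If (7) holds and $C-N(a)\ge\gamma(a-a^*)$ on $[a^*,a_0]$ for some $\gamma>0$, then $\sigma$ and $a-a^*$ tend to zero exponentially fast.*

*In addition, every equilibrium $(\delta_c,a^*)$ with $N(a^*)=C$ is Lyapunov stable with respect to admissible starts.*

Since $E(a^*)-E(a_0)$ is at most the SOV demand $\tilde e_2$, (17) gives, for the triangular and trapezoidal NFDs,

$$u_f\,\Lambda(\infty)\le CL+2H\left(\frac{a_0}{K}+\frac{L\tilde e_2}{\mu}\right).$$

This bound is the same for all TDDs on $(0,L]$ and all continuous VOT distributions. In particular, it covers the demands that destabilize (8) in Theorem 4.1.

*Proof.* The function $P(a)=a/(KL)-E(a)/\mu$ is continuous and strictly increasing, and both of its terms are nondecreasing. Choose $m\in[0,M(z)]$ with

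$$P(M(z))-P(m)=\min\{\varepsilon(z),\,P(M(z))-P(0)\}.$$

Then $M(z)-m\le KL\varepsilon(z)$ and $E(m)-E(M(z))\le\mu\varepsilon(z)$. Lemma 5.3 gives $M(z+2L)\le m$.

For $z\ge L$, (12) gives $\sigma(z)\le H\varepsilon(z)$. The first inequality in (15), which does not use (7), gives

$$\sigma(z)\le L\big[E(0)-E(M(z))\big]\le\mu L\big[P(M(z))-P(0)\big].$$

Since $\mu L\le H$, it follows that

$$\sigma(z)\le H\big[P(M(z))-P(M(z+2L))\big]\qquad(z\ge L). \tag{18}$$

(i) The function $M$ decreases to a limit $a^*\ge0$, so (18) gives $\sigma\to0$. For $z\ge L$,

$$0\le M(z)-a(z)\le K\int_{z-L}^z\sigma\,ds. \tag{19}$$

Hence $a\to a^*$, and (3) gives $N(a^*)=C$. Lemma 2.3 gives $\delta\to\delta_c$. Differentiating (1) then shows that $\xi\to0$.

(ii) On $[0,L]$ we have $\sigma\le C-N(a_0)$. The integral of (18) over $[L,\infty)$ is at most $2LH[P(a_0)-P(a^*)]$. This proves (17). If $V\equiv u_f$ on $[0,\delta_c]$, then $S=Q(\delta)$ and $dz=u_f\,dt$.

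(iii) Put $y=M-a^*$, and let $z\ge3L$. By (19), $a\ge M(z)-K\int_{z-2L}^z\sigma\,ds$ on $[z-L,z]$. Therefore

$$\gamma y(z)\le C-N(M(z))=\sigma(z)+S(z)-N(M(z))\le\sigma(z)+\kappa KL\int_{z-2L}^z\sigma\,ds.$$

By (16), $\sigma\le(H/c)[y(z-2L)-y(z+2L)]$ on $[z-2L,z]$. Put $B=(H/c)(1+2\kappa KL^2)$. Since $y(z+2L)\le y(z)$, we obtain

$$y(z+2L)\le\frac{B}{B+\gamma}\,y(z-2L).$$

Thus $y$ decays exponentially in $z$, and so do $\sigma$ and $a-a^*$ by (16) and (19). The same holds in time because $z\ge v_ct$.

For stability, let $N(a^*)=C$. Suppose that $|a-a^*|\le\eta$ and $\delta\ge\delta_c-\eta$ in the initial window. Then $a\le a^*+\eta$ and $\sigma\le\sigma_0:=C-N(a^*+\eta)$ at all times, and $\sigma_0\to0$ as $\eta\to0$.

Since $N(M(z))\le S(z)<C$, we have $M(z)>a^*$. Using (19) for $z\ge L$ and $a'\ge-K\sigma_0$ for $z\le L$, we get $a\ge a^*-\eta-KL\sigma_0$.

Finally, fix $\delta_0<\delta_c$, and take $\eta$ so small that $\delta_0<\delta_c-\eta$ and $Q(\delta_0)<C-\sigma_0$. If $\delta$ reached $\delta_0$ for a first time, all weights would be at most $V(\delta_0)$. This would give $S\le Q(\delta_0)<C-\sigma_0$, a contradiction. ∎

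Convergence also holds for unbounded trip distances, which includes Vickrey's bathtub model.

**Theorem 5.6.** *Let $K,R,\mu>0$, $L=\infty$ and $\int x\,\nu(dx)<\infty$. Let the demand be constant with $N(0)>C$, and let the start be admissible with initial window $(-\infty,0]$. Then every solution extends to all $t\ge0$, satisfies $\delta<\delta_c$, and has $\delta\to\delta_c$. If $N(a^*)=C$ has a unique solution, then $a\to a^*$.*

The proof is in the Appendix.

## 6 Conclusions

We studied whether a model-free distance-based toll can keep HOT lanes full and uncongested when trip distances are unknown. For the linear combination of I-controllers, no choice of gains is stable for all demands in the GBM. The scheme (9) works for all positive gains from any admissible start. It prevents congestion under the growth condition (5), and it converges to the critical density under constant excess demand. With bounded trip distances and conditions (6) and (7), its capacity loss is controlled by the growth of demand, regardless of the length of the horizon.

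The analysis has limits. The model is a deterministic fluid with one speed along the corridor, so it does not describe local queues as a kinematic wave model would. The barrier divides by a slack that tends to zero, and we have not treated noise, discrete vehicles or delayed toll updates. The constants are not optimized. For the logit model with $\omega$ growing without bound, the growth function of Section 3.3 is unbounded, so we obtain the absence of congestion but not convergence. These questions, and the relaxation of A4, remain open.

## Appendix: Proofs of Theorems

### Proof of Theorem 4.1

Let the VOT be uniform on an interval of length $\tilde e_2/\kappa$, where $\kappa$ is chosen below. The VOT $a^*$ of the marginal driver at capacity lies in the interior of this interval. Near equilibrium, the inflow to the HOT lanes is

$$e=\frac{C}{D}-\kappa\left(a-a^*+\frac{b}{\omega}\right).$$

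*Step 1: equations near equilibrium.* Put $n=\delta-\delta_c$, $\tau=D/u_f$ and $\zeta=z/D$, and let $\dot Y=n/\tau$. We choose initial values of $a$ and $b$ for which (8) integrates to

$$a=a^*+K_2n+\frac{K_1\tau}{L_1}Y,\qquad b=K_4n+\frac{K_3\tau}{L_1}Y.$$

Since $K_1>0$, it suffices to show that $|n|+|Y|$ cannot stay small.

Let $\delta_c+j=De/V(\delta)$ be the number of entries per unit of $\zeta$. For the triangular NFD,

$$\frac{u_f}{V(\delta_c+n)}=1+\chi\,\frac{n+|n|}{\delta_c}+O(n^2),\qquad\chi=\frac{u_f+w}{2u_f}\le1.$$

With $\alpha=\kappa\tau K_2-\chi$ and $\beta=\kappa\tau^2K_1/L_1$, the closed-loop system becomes

$$n(\zeta)=\int_{\zeta-1}^{\zeta}j,\qquad j=-\alpha n-\beta Y+\chi|n|+h_1,\qquad\frac{dY}{d\zeta}=n+h_2. \tag{20}$$

The remainders $h_1,h_2$ consist of quadratic terms and terms containing $b/\omega$. Thus, for fixed $\kappa$ and any $\eta>0$, there are $\varrho_1,\Omega>0$ such that

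$$|h_1|,|h_2|\le\eta\,(|n|+|Y|)\quad\text{whenever } |n|+|Y|\le\varrho_1 \text{ and } \omega\ge\Omega. \tag{21}$$

If $K_3=K_4=0$, then $b=0$ and $\Omega$ is not needed. The term $\chi|n|$ comes from the kink of the NFD. It is not small, so linearization alone does not settle stability.

*Step 2: choice of $\kappa$.* The linear part of (20) has the characteristic function

$$\Phi(s)=\frac{s}{1-e^{-s}}+\alpha+\frac{\beta}{s}.$$

Here $\alpha=p\beta-\chi$, where $p=K_2L_1/(K_1\tau)>0$ does not depend on $\kappa$. Choose $\kappa$ so that $\beta=y_k^2/2$, where $y_k=(2k+1)\pi$ and $k$ is a large integer. In this proof $\pi$ is the circle constant.

In the half-plane $\operatorname{Re}s>0$, the equation $\Phi(s)=0$ is equivalent to

$$\frac{s^2}{\beta}+\left(1+\Big(p-\frac{\chi}{\beta}\Big)s\right)(1-e^{-s})=0.$$

At $1/\beta=0$, this has the simple root $2\pi i$. The implicit function theorem gives a root

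$$s_1=2\pi i+\frac{4\pi^2}{\beta(1+2\pi ip)}+O(\beta^{-2}),$$

and $\operatorname{Re}s_1>0$ for large $k$.

On the imaginary axis,

$$\Phi(iy)=\alpha+\frac y2\cot\frac y2+i\,\frac{y^2-y_k^2}{2y}.$$

For $y>0$ the imaginary part is increasing, and its absolute value is at least $3/2$ when $|y-y_k|\ge2$. When $|y-y_k|\le2$, we have $|\cot(y/2)|\le\tan1<2$. The real part is then at least $py_k^2/2-1-(y_k+2)$, which exceeds $3/2$ for large $k$. Fix such a $k$. By conjugation, $|1/\Phi|\le2/3$ on the whole axis.

The function $1/\Phi$ is meromorphic and has no pole on the axis. It tends to zero at infinity in $\operatorname{Re}s\ge0$, because $|s/(1-e^{-s})|\ge|s|/2$ there. Hence there is $\theta\in(0,\operatorname{Re}s_1)$ with

$$|1/\Phi(s)|\le4/5\quad\text{on }\operatorname{Re}s=\theta. \tag{22}$$

*Step 3: instability.* We use a weighted small-gain argument of the standard kind (Desoer and Vidyasagar, 1975). For a small $n_0>0$ and $\zeta\le0$, set

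$$n=n_0\operatorname{Re}e^{s_1\zeta},\qquad Y=n_0\operatorname{Re}\frac{e^{s_1\zeta}}{s_1},\qquad j=-\alpha n-\beta Y.$$

Since $\Phi(s_1)=0$, these functions solve (20) without the terms $\chi|n|$, $h_1$ and $h_2$. The values of $j$ on $[-1,0]$ specify the remaining distances of the active trips, and $n(0),Y(0)$ specify $a(0),b(0)$. This initial state is within $O(n_0)$ of the equilibrium.

Suppose that the solution from this state satisfies $|n|+|Y|\le\varrho_1$ for all $\zeta\ge0$. Then $n$, $Y$ and $j$ belong to $L^2(\mathbb R,e^{-2\theta\zeta}d\zeta)$, whose norm we write as $\|\cdot\|$. Put $f=\chi|n|+h_1$ for $\zeta>0$, and extend $f,h_1,h_2$ by zero to $\zeta\le0$. The two-sided Laplace transform on $\operatorname{Re}s=\theta$ gives

$$\Phi\,\hat n=\hat f-\frac{\beta}{s}\hat h_2,\qquad s\hat Y=\hat n+\hat h_2.$$

By Plancherel's theorem, (22) and $\chi\le1$,

$$\|n\|\le\frac45\Big(\|n\|+\|h_1\|+\frac{\beta}{\theta}\|h_2\|\Big),\qquad\|Y\|\le\frac{\|n\|+\|h_2\|}{\theta}.$$

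With (21), this yields $\|n\|+\|Y\|\le B_0\eta\,(\|n\|+\|Y\|)$, where $B_0$ depends only on $\beta$ and $\theta$. Choose $\eta<1/B_0$, which fixes $\varrho_1$ and $\Omega$ independently of $n_0$. Then $n\equiv0$, contradicting $n(0)=n_0$. ∎

### Proof of Theorem 5.6

The proof of Lemma 5.1, with the supremum taken over the whole past, gives $a\le a_0$. Inequality (11) does not involve $L$. Global existence and $\delta<\delta_c$ follow as in Theorem 5.4(i).

Let $\bar a=\limsup a$. Fatou's lemma in (3) gives $\liminf S\ge N(\bar a)$. Hence $N(\bar a)\le C$, and so $\bar a>0$. We claim that $N(\bar a)=C$. Suppose instead that $N(\bar a)<C$.

*Case 1: $a\to\bar a$.* Then $S'\to0$ and $\sigma\to C-N(\bar a)>0$. Eventually the bracket in (9) vanishes, and $a'=-K\sigma$ stays below a negative constant. This is impossible.

*Case 2: $a$ does not converge.* Then $a$ crosses every sufficiently small interval just below $\bar a$ upwards at arbitrarily late times. It can rise only when the bracket in (9) is positive. So there are $z_k\to\infty$ with $a(z_k)\to\bar a$ and $S'(z_k)>\mu\sigma(z_k)$.

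Put $g_k(x)=r(x,a(z_k-x))$. For every $x$ we have $\liminf_kg_k(x)\ge r(x,\bar a)$. By (4),

$$\int g_k\,d\nu+\mu\sigma(z_k)<E(a(z_k))\longrightarrow\int r(x,\bar a)\,\nu(dx).$$

Fatou's lemma gives $\sigma(z_k)\to0$ and $\int g_k\,d\nu\to E(\bar a)$. Also $(r(\cdot,\bar a)-g_k)_+\to0$ in $L^1(\nu)$ by dominated convergence. Hence $g_k\to r(\cdot,\bar a)$ in $L^1(\nu)$, and almost everywhere along a subsequence.

Fix $x$. By (11) and $0\le a\le a_0$, the slack tends to zero uniformly on $[z_k-x,z_k]$. Since $a'\ge-K\sigma$, we have $a\ge a(z_k-x)-o(1)$ on that interval. The function $r(x,\cdot)$ is nonincreasing and uniformly continuous on $[0,a_0]$. Thus, for $\nu$-almost every $x$,

$$\limsup_k\int_{z_k-x}^{z_k}r(x,a(s))\,ds\le x\,r(x,\bar a).$$

These integrals are bounded by the $\nu$-integrable function $x$. Therefore $\limsup_kS(z_k)\le N(\bar a)<C$, which contradicts $\sigma(z_k)\to0$.

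We conclude that $N(\bar a)=C$. Hence $S\to C$, and Lemma 2.3 gives $\delta\to\delta_c$.

Finally, suppose that $a(z_k)\to\tilde a$ along some sequence $z_k\to\infty$. Since $\sigma\to0$ and $a'\ge-K\sigma$, we have $a\le\tilde a+o(1)$ on $[z_k-x,z_k]$ for each $x$. Fatou's lemma gives $C\ge N(\tilde a)\ge N(\bar a)=C$. If $N(a^*)=C$ has a unique solution, then $\tilde a=a^*$, and so $a\to a^*$. ∎
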